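\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nc}{\mathcal{N}_{\mathrm{cvx}}}
\newcommand{\Reg}{\mathrm{Regret}}
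\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\algname}{$\cF$-SupTest}
\allowdisplaybreaks

\title{Entropy-Free Regret Guarantees for Contextual Bandits\\ with Bounded Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for bandits with general function approximation multiply the eluder dimension $d_E$ by the metric entropy. For linear rewards with $A$ obliviously chosen actions per round, the entropy can be replaced by $\log A$. It has remained open whether a bounded eluder dimension is enough for this saving. We show that it is enough for every convex class, and that it is not enough in general. Our algorithm sorts rounds into levels by width, and has regret $O(\sqrt{d_EK\log(AM)})$ over $K$ rounds whenever the class is approximately a union of $M$ convex sets, however large these sets are. A matching lower bound shows that $\log M$ must be paid even with polynomially many fixed actions. For every symmetric convex class, we also prove that the eluder dimension determines the optimal number of $\epsilon$-suboptimal rounds. In the linear case our bound is minimax optimal up to a constant, which removes the iterated logarithms left by earlier work.
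\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly picks one of the actions on offer and observes a noisy reward. When actions rarely repeat, learning has to go through a class $\cF$ of candidate reward functions. The standard guarantee for a general class, due to \citet{russo2013}, is a regret of $\tilde O(\sqrt{d_EK\log\cN})$ over $K$ rounds, where $d_E$ is the eluder dimension and $\log\cN$ is the metric entropy. For linear rewards in dimension $p$, both quantities are $\tilde O(p)$. It has been known since \citet{auer2002} that one of these two factors of $p$ is unnecessary if each round offers at most $A$ actions, chosen obliviously: the regret is then $\tilde O(\sqrt{pK})$. This saving has been extended to kernels and to generalized linear models, by arguments that rely on a feature map. To our knowledge, the following question has remained open for general classes.
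\begin{quote}
\emph{With finitely many actions per round, does the eluder dimension alone control the regret? If not, which part of the entropy must be paid for?}
\end{quote}
For nonparametric classes the entropy is polynomial in the inverse accuracy, so the answer affects the exponent of $K$. The question is also an instance of the gap between exploration and estimation complexity, which \citet{chen2024} describe as a main open question in the theory of interactive decision making.

We answer it by building on the multi-level partition of \citet{wu2023}. They assign each round to a level according to the width of the chosen action, and bound the size of every level by the eluder dimension. Their goal is a uniform-PAC guarantee, and each of their levels keeps a least-squares confidence set, whose radius contains the entropy. We put the partition to a different use. A level is never asked to estimate the reward function. It only decides whether the mean reward of one action lies in the lower or the upper third of an interval supplied by the previous level. For a convex class, both alternatives are convex sets. A small width says that they are far apart, so one hyperplane separates them and no union bound over $\cF$ is needed. Because the levels are small, the argument also tolerates sets that are only close to $\cF$. This leads to the \emph{convex covering number} $\Nc$, which is at most $\cN$ and equals one for convex classes. Our contributions are as follows.
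\begin{itemize}[leftmargin=*]
\item We propose the algorithm \algname{} and prove an expected regret of $O(\sqrt{d_EK\log(A\Nc)})$. For every convex class this is $O(\sqrt{d_EK\log A})$. For linear rewards it matches the lower bound of \citet{li2019} up to a constant. A localized version bounds the number of $\epsilon$-suboptimal rounds for all $\epsilon$ at once, and removes the entropy from the leading term for smooth links over any convex class.
\item We show that some structure beyond the eluder dimension is necessary. We construct classes of at most $M$ functions on at most $d^2$ actions, with eluder dimension at most $d$ at every scale, on which every algorithm has regret $\Omega(\sqrt{dK\log M})$. This matches our upper bound, and it can be as large as $\Omega(d\sqrt K)$.
\item For \emph{every} symmetric convex class, we prove a lower bound of order $d_E\log(1/\delta)/\epsilon^2$ on the number of $\epsilon$-suboptimal rounds at confidence $1-\delta$, once $d_E$ exceeds a multiple of $\log(1/\epsilon)$. At $\delta=1/(AK)$ this matches our upper bound, up to constant factors in the bound and in the scale of $d_E$.
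\end{itemize}
Table~\ref{tab:comparison} sets these results beside the closest earlier ones.

\begin{table}[ht]
\caption{Bounds for $K$ rounds with at most $A$ obliviously chosen actions per round. The bounds of \citet{russo2013} and \citet{wu2023} also allow infinite and adaptively chosen action sets, and the latter holds over an infinite horizon. Scales and parameter ranges are given in the theorems.}\label{tab:comparison}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Result & Reward class & Regret & $\epsilon$-suboptimal rounds\\
\midrule
\citet{chu2011} & Linear & $O(\sqrt{pK}\log^{3/2}(AK))$ & --\\
\citet{li2019} & Linear & $\sqrt{pK\log A\log K}\cdot\mathrm{poly}(\log\log(AK))$ & --\\
\textbf{Corollary~\ref{cor:linear}} & Linear & $O(\sqrt{pK\log A\log(K/p)})$ & --\\
\citet{russo2013} & General & $\tilde O(\sqrt{d_EK\log\cN})$ & --\\
\citet{wu2023} & General & $\tilde O(\sqrt{d_EK\log\cN})$ & $\tilde O(d_E\log\cN/\epsilon^2)$\\
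\textbf{Theorems~\ref{thm:regret} and~\ref{thm:mistakes}} & General & $O(\sqrt{d_EK\log(A\Nc)})$ & $O(d_E\log(AK\Nc/\delta)/\epsilon^2)$\\
\textbf{Theorems~\ref{thm:regret} and~\ref{thm:mistakes}} & Convex & $O(\sqrt{d_EK\log A})$ & $O(d_E\log(AK/\delta)/\epsilon^2)$\\
\midrule
\citet{li2019} & Linear & $\Omega(\sqrt{pK\log A\log(K/p)})$ & --\\
\textbf{Theorem~\ref{thm:nonconvex}} & Some class with $\Nc\le M$ & $\Omega(\sqrt{d_EK\log M})$ & --\\
\textbf{Theorem~\ref{thm:everyclass}} & Every symmetric convex class & -- & $\Omega(d_E\log(1/\delta)/\epsilon^2)$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}

\subsection{Finite-Armed Bandits with Linear Function Approximation}

\citet{auer2002} and \citet{chu2011} split the data into layers, so that the rewards within a layer are conditionally independent. We borrow their elimination rule and their independence argument. \citet{li2019} introduced varying confidence levels into this scheme, an idea we also use, and proved upper and lower bounds that differ by iterated logarithms. The layered scheme was extended to kernels by \citet{valko2013}, and to generalized linear models with diverse contexts by \citet{li2017}. \citet{bae2026} removed the diversity assumption for logistic bandits. Adaptively chosen action sets are a different problem: the nearly optimal bound of \citet{jin2026} for that setting has a larger power of the dimension.

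\subsection{Bandits with General Function Approximation}

\citet{russo2013} introduced the eluder dimension. \citet{wu2023}, extending the linear result of \citet{he2021}, strengthened the resulting regret bound to a uniform-PAC bound. \citet{foster2020beyond} obtain regret $O(\sqrt{AK\log|\cF|})$ without the eluder dimension. \citet{foster2020instance} show that a weak version of the eluder dimension is necessary for logarithmic regret under adversarial contexts. This is the closest precedent for Theorem~\ref{thm:everyclass}. The upper bounds in all these works contain the entropy of the class.

The decision-estimation coefficient \citep{foster2021} characterizes regret up to a similar estimation factor. For convex classes, \citet{foster2022} and \citet{chen2024} replace this factor by the log-cardinality, or a fractional covering entropy, of the decision space. This already gives $\log A$ when the action set is fixed. When action sets change, a decision is a policy, and the factor becomes an entropy of the policy class. Our bound has no such term.

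Our tests come from the theory of functional estimation under a fixed design. \citet{donoho1991} estimate a functional by repeatedly testing the outer parts of an interval, and \citet{donoho1994} shows that a modulus of continuity governs linear functionals over convex sets. \citet{cai2004} and \citet{juditsky2020} treat finite unions of convex sets. Our contribution on this side is to observe that this modulus is the width which the eluder dimension controls, and to combine the tests with the level partition.

\section{Preliminaries}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letter $c$ denotes a positive universal constant whose value may change between occurrences. The symbols $O$, $\Omega$ and $\Theta$ hide constants, and $\tilde O$ also hides logarithms. For a class $\cF$, $\cN(\zeta)$ is the least number of sup-norm balls of radius $\zeta$, centered in $\cF$, that cover $\cF$.

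\subsection{Contextual Bandits with Finite Action Sets}\label{sec:model}

The learner knows a class $\cF$ of functions from a set $\cX$ to $[0,1]$, the horizon $K\ge2$, and a number $A\ge 2$. An element of $\cX$ describes an action together with its context. The reward function $f^*\in\cF$ and nonempty action sets $\cA_1,\dots,\cA_K\subseteq\cX$, each of size at most $A$, are arbitrary but fixed before play. In round $k$ the learner sees $\cA_k$, picks $x_k\in\cA_k$, and observes
\[
R_k=f^*(x_k)+\eta_k(x_k).
\]
The vectors $\eta_k=(\eta_k(x))_{x\in\cA_k}$ are independent across rounds, and $\EE e^{\lambda\eta_k(x)}\le e^{\lambda^2/2}$ for all $\lambda\in\RR$. The case of i.i.d.\ contexts is included by conditioning on them. With $\Delta_k:=\max_{x\in\cA_k}f^*(x)-f^*(x_k)$, we measure performance by
\[
\Reg(K):=\sum_{k=1}^K\Delta_k,\qquad N_K(\epsilon):=\sum_{k=1}^K\ind\{\Delta_k>\epsilon\}.
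\]

\subsection{Complexity Measures of a Function Class}

\begin{definition}[\citealp{russo2013}]
A point $x$ is \emph{$\epsilon$-independent} of $z_1,\dots,z_n$ if some $f,g\in\cF$ satisfy $\sum_{i}(f(z_i)-g(z_i))^2\le\epsilon^2$ and $f(x)-g(x)>\epsilon$. We call $(f,g)$ a \emph{witness}. The \emph{eluder dimension} $\dim_E(\cF,\epsilon)$ is the largest $m$ for which there are $\epsilon'\ge\epsilon$ and $z_1,\dots,z_m$ with each $z_i$ being $\epsilon'$-independent of $z_1,\dots,z_{i-1}$.
\end{definition}

We put $d_E(\epsilon):=\max\{1,\dim_E(\cF,\epsilon)\}$, which is nonincreasing, and assume that it is finite for all $\epsilon>0$. Then $\cN(\zeta)$ is finite as well. Indeed, two functions within Euclidean distance $\zeta$ on a maximal $\zeta$-independent sequence are within $\zeta$ everywhere.

Our second measure counts convex pieces in place of small balls. For a tuple $\zb=(z_0,\dots,z_n)\in\cX^{n+1}$, write $f(\zb)=(f(z_0),\dots,f(z_n))$ and $\cF(\zb)=\{f(\zb):f\in\cF\}$. An \emph{$r$-box} is a product of closed intervals of length at most $r$.

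\begin{definition}\label{def:cover}
The \emph{local convex covering number} $\Nc(\zeta,r)$ is the least $M\ge1$ with the following property. For every tuple $\zb$ and every $r$-box $B\subseteq\RR^{n+1}$, there are convex sets $H_1,\dots,H_M$, possibly empty, such that
\begin{equation}\label{eq:cover}
\cF(\zb)\cap B\ \subseteq\ H_1\cup\dots\cup H_M\ \subseteq\ \cF(\zb)+[-\zeta,\zeta]^{n+1}.
\end{equation}
The \emph{convex covering number} is $\Nc(\zeta):=\Nc(\zeta,1)$.
\end{definition}

This number is nonincreasing in $\zeta$ and nondecreasing in $r$. The next proposition, proved in Appendix~\ref{app:corollaries}, gives the basic examples.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every class satisfies $\Nc(\zeta)\le\cN(\zeta)$.
\item If $\cF$ is a union of $M$ convex classes, then $\Nc(\zeta)\le M$ for all $\zeta\ge0$.
\item Let $\cF=\{\sigma\circ g:g\in\cG\}$, where $\cG$ is a convex class of functions with values in an interval, and $\sigma$ is twice continuously differentiable on that interval with $\inf\sigma'>0$. Put $\kappa:=\sup|\sigma''|/(\inf\sigma')^2$. Then $\Nc(\zeta,r)=1$ whenever $\kappa r^2\le8\zeta$.
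\end{enumerate}
\end{proposition}

\section{Entropy-Free Bounds for Nonlinear Bandits}

\subsection{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} keeps disjoint sets of rounds $\cC^1,\dots,\cC^L$. Its inputs are the number of levels $L$, error probabilities $\delta_l\in(0,1)$, and a mode, either \emph{global} or \emph{local}. For each level $l\ge1$, let
\[
r_l:=(2/3)^{l-1},\qquad \epsilon_l:=\frac{r_l}{6},\qquad d_l:=d_E(\epsilon_l),\qquad \zeta_l:=\frac{\epsilon_l}{6\sqrt{d_l}}.
\]
Set $M_l:=\Nc(\zeta_l)$ in the global mode and $M_l:=\Nc(\zeta_l,r_l)$ in the local mode. For $l\le L$, put $\beta_l:=32\log(AM_l/\delta_l)$, and define the \emph{width} of an action at level $l$ by
\[
w^l(x):=\sup\Big\{f(x)-g(x)\ :\ f,g\in\cF,\ \sum_{t\in\cC^l}\big(f(x_t)-g(x_t)\big)^2\le\beta_l\Big\}.
\]
Unlike the width of a least-squares confidence set, $w^l$ does not use the rewards stored in $\cC^l$.

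Within a round, each action that reaches level $l$ carries an interval of length $r_l$, which is meant to contain its mean reward. If one of these actions has a large width, it is played and the round joins $\cC^l$. Otherwise the level removes a third of every interval, dominated actions are dropped, and the rest move to the next level.

\begin{algorithm}[ht]
\caption{\algname}\label{alg:main}
\begin{algorithmic}[1]
\State $\cC^l\gets\emptyset$ for $l\in[L]$
\For{round $k=1,\dots,K$}
  \State $l\gets1$, \ $\cA_k^1\gets\cA_k$, \ and $I_k^1(x)\gets[0,1]$ for $x\in\cA_k$
  \While{$l\le L$ and $w^l(x)\le\epsilon_l$ for all $x\in\cA_k^l$}
    \State $I_k^{l+1}(x)\gets\textsc{Shrink}(k,l,x)$ for each $x\in\cA_k^l$
    \State $\cA_k^{l+1}\gets\{x\in\cA_k^l:\ \max I_k^{l+1}(x)\ge\min I_k^{l+1}(x')\text{ for all }x'\in\cA_k^l\}$
    \State $l\gets l+1$
  \EndWhile
  \State $l_k\gets l$
  \If{$l\le L$}
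    \State Play some $x_k\in\cA_k^l$ with $w^l(x_k)>\epsilon_l$, observe $R_k$, and add $k$ to $\cC^l$
  \Else
    \State Play some $x_k\in\cA_k^{L+1}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We now define $\textsc{Shrink}(k,l,x)$. Let $\cC^l=\{k_1<\dots<k_n\}$ be the current level set, and write
\[
\zb=(x,x_{k_1},\dots,x_{k_n}),\qquad y=(R_{k_1},\dots,R_{k_n}),\qquad I_k^l(x)=[a,a+r_l].
\]
\begin{enumerate}[leftmargin=*]
\item Let $B=[0,1]^{n+1}$ in the global mode, and $B=I_k^l(x)\times\prod_{i=1}^nI_{k_i}^l(x_{k_i})$ in the local mode. Take convex sets $H_1,\dots,H_{M_l}$ that satisfy \eqref{eq:cover} with $\zeta=\zeta_l$.
\item Form the convex sets
\begin{align*}
S_j^-&:=\{(h_1,\dots,h_n):\ (h_0,\dots,h_n)\in H_j,\ h_0\le a+r_l/3\},\\
S_j^+&:=\{(h_1,\dots,h_n):\ (h_0,\dots,h_n)\in H_j,\ h_0\ge a+2r_l/3\}.
\end{align*}
Whenever $S_i^-$ and $S_j^+$ are both nonempty, take $\varphi_{ij}(u)=\la v_{ij},u\ra-b_{ij}$ with $\|v_{ij}\|_2=1$ such that
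\begin{equation}\label{eq:separate}
\varphi_{ij}\le-\sqrt{\beta_l}/4\ \text{ on }S_i^-,\qquad \varphi_{ij}\ge\sqrt{\beta_l}/4\ \text{ on }S_j^+.
\end{equation}
Lemma~\ref{lem:separation} shows that this is always possible.
\item Return $[a,a+2r_l/3]$ if there is an $i$ with $S_i^-\ne\emptyset$ such that $\varphi_{ij}(y)<0$ for every $j$ with $S_j^+\ne\emptyset$. Otherwise return $[a+r_l/3,a+r_l]$.
\end{enumerate}
The sets $H_j$ and the functions $\varphi_{ij}$ are selected by a fixed rule from $(l,\zb,B,a)$, without looking at $y$. Ties between actions are broken by a fixed order on $\cA_k$. The set $\cA_k^{l+1}$ is never empty, because the action with the largest left endpoint survives.

\subsection{Main Results}

\begin{theorem}\label{thm:regret}
Fix $\epsilon>0$, and let $d=d_E(\epsilon)$ and $M=\Nc(\epsilon/(6\sqrt d))$. Run Algorithm~\ref{alg:main} in the global mode, with $L=|\{l\ge1:\epsilon_l\ge\epsilon\}|$ and $\delta_l=3^{-(L+1-l)}$. Then
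\[
\EE[\Reg(K)]\le24\epsilon K+c\cdot\frac{d\log(AM)}{\epsilon}.
\]
In particular, a suitable choice of $\epsilon$ gives
\[
\EE[\Reg(K)]\le c\sqrt{d_E(K^{-1/2})\,K\,\log\big(A\,\Nc(K^{-1/2}/6)\big)},
\]
which is $c\sqrt{d_E(K^{-1/2})K\log A}$ for every convex class.
\end{theorem}

The second theorem holds with high probability, covers all accuracies together, and needs only local convex covers.

\begin{theorem}\label{thm:mistakes}
Fix $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} in the local mode, with $L=\lceil\log_{3/2}K\rceil$ and $\delta_l=\delta/(KL)$. With probability at least $1-\delta$, every $\epsilon\in(0,1)$ satisfies
\[
N_K(\epsilon)\le c\sum_{l\ge1:\ \epsilon_l>\epsilon/12}\frac{d_l\log(AKM_l/\delta)}{\epsilon_l^2}.
\]
If $\cF$ is a union of $M$ convex classes, the right side is at most $c\,d_E(\epsilon/12)\log(AKM/\delta)/\epsilon^2$.
\end{theorem}

We give two consequences, proved in Appendix~\ref{app:corollaries}.

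\begin{corollary}[Linear rewards]\label{cor:linear}
Let the mean rewards be $\la\theta^*,x\ra$, with $\theta^*$ and all actions in the unit ball of $\RR^p$, and let $K\ge2p$. After rescaling the rewards, Algorithm~\ref{alg:main} attains $\EE[\Reg(K)]\le c\sqrt{pK\log A\log(K/p)}$.
\end{corollary}

\begin{corollary}[Smooth links over convex classes]\label{cor:link}
In the setting of Proposition~\ref{prop:examples}(c), let $d=d_E(K^{-1/2}/12)$. With the parameters of Theorem~\ref{thm:mistakes}, with probability at least $1-\delta$,
\[
\Reg(K)\le c\sqrt{dK\log(AK/\delta)}+c\,\kappa\,d^{3/2}\log\cN(K^{-1/2}/72).
\]
\end{corollary}

\paragraph{Relation to Earlier Bounds} For any small fixed $\alpha>0$, \citet[Theorem~2]{li2019} prove a lower bound of $\Omega(\sqrt{pK\log A\log(K/p)})$ when $A\le2^{p/2}$ and $K\ge p(\log_2A)^{1+\alpha}$. Corollary~\ref{cor:linear} therefore gives the exact minimax order in that range. For a fixed link over a $p$-dimensional linear class, Corollary~\ref{cor:link} gives $\tilde O(\sqrt{pK}+p^{5/2})$. This has the same dependence on $p$ and $K$ as the logistic bound of \citet{bae2026}, and our statement needs no linear structure.

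The effect on nonparametric classes is visible for $1$-Lipschitz functions on $([0,1]^p,\|\cdot\|_\infty)$, with $p$ fixed. A witness at scale $\epsilon'\ge\epsilon$ for a point has difference above $\epsilon'/2$ on any cell of diameter $\epsilon/4$ containing that point. An independent sequence thus has at most four points per cell, and $d_E(\epsilon)\le4\lceil4/\epsilon\rceil^p$. Theorem~\ref{thm:regret} gives $\tilde O(K^{(p+1)/(p+2)})$, the rate of algorithms designed for this class \citep{slivkins2014}. Multiplying by the entropy, which has order $\epsilon^{-p}$, gives only $K^{(2p+1)/(2p+2)}$.

\paragraph{Computational Efficiency} For a convex class one can take $H_1=\cF(\zb)$. Each width is then the value of a convex program, and each hyperplane comes from a minimum-distance problem between two convex sets. In this case Theorem~\ref{thm:mistakes} requires no knowledge of $d_E$. For general classes, we make no claim that convex covers can be computed efficiently.

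\section{Lower Bounds for Nonlinear Bandits}

Throughout this section the noise is standard Gaussian, and algorithms may be randomized.

\subsection{Main Results}

We first show that the eluder dimension alone does not give the $\tilde O(\sqrt{d_EK})$ rate.

\begin{theorem}\label{thm:nonconvex}
Let $d\ge2$, $M$ and $K$ be integers with $d^{12}\le M\le e^{d/40}$ and $K\ge d\log M$. There is a class $\cF$ of at most $M$ functions on a set $\cX$ of at most $d^2$ actions, with $\dim_E(\cF,\epsilon)\le d$ for all $\epsilon>0$, such that the following holds. When $\cA_k=\cX$ in every round, every algorithm satisfies, for some $f^*\in\cF$,
\[
\EE[\Reg(K)]\ge\frac1{80}\sqrt{dK\log M}.
\]
\end{theorem}

Each function in the construction is a spike at the best action plus a faint random sign pattern. The patterns make the functions differ on many actions, which keeps the eluder dimension small. However, so many patterns share each spike that they reveal almost nothing about its location. The proof is in Appendix~\ref{app:nonconvex}.

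The next lower bound applies class by class. We call $\cF$ \emph{symmetric convex} if $\cF=\{1/2+g:g\in\cG\}$ for a convex class $\cG$ with $\cG=-\cG$. Linear classes, and norm balls in reproducing kernel Hilbert, H\"older or Sobolev spaces of bounded functions, have this form after rescaling.

\begin{theorem}\label{thm:everyclass}
Let $\cF$ be symmetric convex, $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$. Put
\[
m:=\dim_E(\cF,64\epsilon),\qquad N_0:=\frac{m-16\log_2(1/\epsilon)}{1536\,\epsilon^2}\,\log\frac1{4\delta}.
\]
Suppose that $N_0>0$ and $K\ge m(2N_0+1)$. There is a fixed sequence of action sets, each of size at most two, on which every algorithm satisfies $\PP(N_K(\epsilon)\ge N_0)>\delta$ for some $f^*\in\cF$.
\end{theorem}

The proof is in Appendix~\ref{app:everyclass}.

\paragraph{Optimality of the Results} The class in Theorem~\ref{thm:nonconvex} has $\Nc\le M$ and $A\le M$. Theorem~\ref{thm:regret} bounds its regret by $c\sqrt{dK\log M}$, so the dependence on the convex covering number is tight in the worst case. At $M=\lfloor e^{d/40}\rfloor$ the regret is $\Omega(d\sqrt K)$. In contrast, every convex class with the same bounds on $d_E$ and $A$ admits regret $O(\sqrt{dK\log d})$.

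Next, fix a symmetric convex class and an $\epsilon$ with $\dim_E(\cF,64\epsilon)\ge32\log_2(1/\epsilon)$. Take $\delta=1/(AK)$ and $K$ large. By Theorems~\ref{thm:mistakes} and~\ref{thm:everyclass}, the best bound on $N_K(\epsilon)$ that can be guaranteed with probability $1-\delta$ lies between
\[
\frac{\dim_E(\cF,64\epsilon)\log(1/\delta)}{c\,\epsilon^2}\qquad\text{and}\qquad\frac{c\,\dim_E(\cF,\epsilon/12)\log(1/\delta)}{\epsilon^2}.
\]

\subsection{Limitations and Potential Extensions}

The class-by-class characterization concerns $N_K(\epsilon)$. We do not claim that $\sqrt{d_EK}$ is the minimax regret of each individual convex class. Theorem~\ref{thm:mistakes} contains $\log K$, so it is not a uniform-PAC bound over an infinite horizon. Finally, the upper bounds use action sets that do not react to past rewards. In model-based reinforcement learning, both the visited states and the regression targets depend on earlier observations, so an extension to that setting needs a new independence argument.

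\section{Proof Overview for the Upper Bounds}\label{sec:overview}

This section derives Theorems~\ref{thm:regret} and~\ref{thm:mistakes} from four lemmas, which hold in both modes and are proved in Appendix~\ref{app:lemmas}. The first bounds the size of each level, as in \citet{wu2023}.

\begin{lemma}\label{lem:size}
For every $l\in[L]$, at all times, $|\cC^l|\le U_l:=2d_l\beta_l/\epsilon_l^2$.
\end{lemma}

The second shows that \textsc{Shrink} is well defined. It uses Lemma~\ref{lem:size} to control the total effect of the approximation error $\zeta_l$.

\begin{lemma}\label{lem:separation}
In any call to \textsc{Shrink}, if $S_i^-$ and $S_j^+$ are both nonempty, then $n\ge1$ and a function $\varphi_{ij}$ satisfying \eqref{eq:separate} exists.
\end{lemma}

The third bounds the probability that a test with valid inputs fails. Let $\cE_{k,l}$ be the event that $\textsc{Shrink}(k,l,x)$ is called for some $x$ with
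\[
f^*(\zb)\in B,\qquad f^*(x)\in I_k^l(x),\qquad\text{and}\qquad f^*(x)\notin I_k^{l+1}(x).
\]

\begin{lemma}\label{lem:test}
For every $k\in[K]$ and $l\in[L]$, we have $\PP(\cE_{k,l})\le\delta_l$.
\end{lemma}

The fourth turns correct intervals into a small gap. For $l\le l_k$, say that round $k$ is \emph{accurate up to level $l$} if $f^*(x)\in I_k^{j+1}(x)$ for all $j<l$ and all $x\in\cA_k^j$. Every round is accurate up to level~$1$.

\begin{lemma}\label{lem:gap}
If round $k$ is accurate up to level $l$, then $\Delta_k\le2r_l$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $k$, and let $l\le l_k$ be the largest level up to which round $k$ is accurate. Lemma~\ref{lem:gap} gives $\Delta_k\le2r_l$. If $l<l_k$, then $\cE_{k,l}$ occurs, because $f^*(\zb)\in B$ always holds in the global mode. Hence
\[
\Delta_k\le2r_{l_k}+\sum_{l=1}^L2r_l\ind\{\cE_{k,l}\}.
\]
Summing over $k$ and taking expectations,
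\begin{align*}
\EE[\Reg(K)]
&\le2Kr_{L+1}+\sum_{l=1}^L2r_lU_l+2K\sum_{l=1}^Lr_l\delta_l\\
&\le4Kr_{L+1}+768\sum_{l=1}^L\frac{d_l\log(AM_l/\delta_l)}{\epsilon_l}\\
&\le24\epsilon K+\frac{768\,d}{\epsilon}\sum_{i=0}^\infty\Big(\frac23\Big)^i\big(\log(AM)+(i+1)\log3\big).
\end{align*}
The first line uses Lemmas~\ref{lem:size} and~\ref{lem:test}. The second uses $r_l\delta_l=2^{-(L+1-l)}r_{L+1}$ and the definition of $U_l$. The third uses $r_{L+1}=6\epsilon_{L+1}<6\epsilon$, together with the following facts for $l=L-i$: $\epsilon_l\ge(3/2)^i\epsilon$, so $d_l\le d$, $\zeta_l\ge\epsilon/(6\sqrt d)$ and $M_l\le M$. The last series equals $3\log(AM)+9\log3\le18\log(AM)$, which proves the first bound.

For the second bound, let $\bar d=d_E(K^{-1/2})$ and $\bar M=\Nc(K^{-1/2}/6)$, and choose $\epsilon=\sqrt{2\bar d\log(A\bar M)/K}$. Then $\epsilon\ge\sqrt{\bar d/K}$, so $d\le\bar d$ and $M\le\bar M$. Substituting gives the claim.
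\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
By Lemma~\ref{lem:test} and a union bound, with probability at least $1-\delta$ none of the events $\cE_{k,l}$ occurs. We work on this event and argue by induction over the calls to \textsc{Shrink}, in the order in which they are made. If all earlier intervals contain their true values, then the current call has $f^*(\zb)\in B$ and $f^*(x)\in I_k^l(x)$. Its output therefore contains $f^*(x)$. It follows that every round $k$ is accurate up to level $l_k$, and Lemma~\ref{lem:gap} gives $\Delta_k\le2r_{l_k}=12\epsilon_{l_k}$.

Suppose that $\epsilon\ge2/K$. Since $r_{L+1}\le1/K$, a round with $\Delta_k>\epsilon$ has $l_k\le L$ and $\epsilon_{l_k}>\epsilon/12$. By Lemma~\ref{lem:size},
\[
N_K(\epsilon)\le\sum_{l\le L:\ \epsilon_l>\epsilon/12}\frac{64\,d_l\log(AM_lKL/\delta)}{\epsilon_l^2},
\]
and the claim follows from $L\le K$. If $\epsilon<2/K$, then $N_K(\epsilon)\le K<2/\epsilon$. This is smaller than the last term of the sum in the theorem, which has $\epsilon_l\le\epsilon/8$. The final assertion follows from $d_l\le d_E(\epsilon/12)$, $M_l\le M$ and a geometric sum.
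\end{proof}

\section{Conclusion}

We studied when the metric entropy is needed in eluder-dimension bounds for contextual bandits with finite, obliviously chosen action sets. Partitioning rounds by width reduces learning to tests between convex sets, so the entropy can be replaced by the logarithm of the number of convex pieces. This cost is zero for convex classes and is unavoidable in general. For symmetric convex classes, the eluder dimension also gives a matching lower bound on the number of suboptimal rounds.

\appendix

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

Both lower bounds use the following standard facts \citep[Chapters~14 and~15]{lattimore2020}. We regard the random seed of the algorithm as part of the history. If $\tau\le K$ is a stopping time, the laws of the history up to $\tau$ under mean rewards $f$ and $g$ satisfy
\begin{equation}\label{eq:kl}
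\KL(\PP_f\,\|\,\PP_g)=\frac12\,\EE_f\sum_{k\le\tau}\big(f(x_k)-g(x_k)\big)^2.
\end{equation}
Pinsker's inequality states that $|\EE_P\phi-\EE_Q\phi|\le\sqrt{\KL(P\|Q)/2}$ for every $[0,1]$-valued $\phi$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge e^{-\KL(P\|Q)}/2$ for every event $E$.

The present proof combines the multi-armed bandit lower bound of \citet{auer2002b} with the idea of hiding a message among many random codewords \citep{wyner1975}.

\paragraph{The class} The hypotheses imply $d\ge480\log d$, so $d\ge3000$ and $\log M\ge96$. Define
\[
D=\lfloor d/16\rfloor,\qquad h=\lfloor(\log M)/4\rfloor,\qquad A=4hD,\qquad a=\sqrt{h/K},\qquad b=a\sqrt D.
\]
These satisfy
\[
D\ge\frac d{20},\qquad h\ge\frac{\log M}5,\qquad \log M\le\frac D2,\qquad A\le\frac{d^2}{640},\qquad 4a\le b\le\frac18.
\]
Let $\cX=[A]$. For $t\in[A]$ and $s\in\{\pm1\}^A$, put
\[
f_{t,s}(x):=\tfrac12+a\,s(x)+b\,\ind\{x=t\}\in[0,1].
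\]
We call $t$ the spike and $s$ the pattern. Let $\gamma=e^{-h}/64$ and $n=\lceil2A^2/\gamma^2\rceil$. For each index $(t,j)\in[A]\times[n]$, draw an independent uniform pattern $s_{t,j}$. The class $\cF$ consists of the functions $f_{t,s_{t,j}}$. Their number is at most
\[
nA\le8193A^3e^{2h}\le d^6\sqrt M\le M.
\]

\paragraph{Two properties of the patterns} We claim that the following hold together with positive probability.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For every set $Z$ of $8D$ actions and every forest with $4D$ edges on the index set $[A]\times[n]$, some edge joins two patterns that differ on more than $D$ points of $Z$.
\item For every $t$ and every set of the form $\{s\in\{\pm1\}^A:\la\lambda,s\ra>u\}$, the fraction of $s_{t,1},\dots,s_{t,n}$ in the set is within $\gamma$ of its uniform probability.
\end{enumerate}
For (P1), fix $Z$ and a forest. Since a forest has no cycle, the $32D^2$ indicators of disagreement, one for each edge and each point of $Z$, are independent fair bits. If (P1) fails for this choice, their sum is at most $4D^2$. By Hoeffding's inequality, this has probability at most $e^{-9D^2}$. There are at most $A^{8D}(nA)^{8D}\le M^{16D}\le e^{8D^2}$ choices, so (P1) fails with probability at most $e^{-D^2}<1/2$.

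For (P2), halfspaces in $\RR^A$ have VC dimension $A+1$. By Sauer's lemma they cut out at most $(2^A+1)^{A+1}\le2^{(A+1)^2}$ subsets of the cube. Hoeffding's inequality and a union bound show that (P2) fails with probability at most $2A\cdot2^{(A+1)^2}e^{-4A^2}<1/2$. From now on we fix patterns with both properties.

\paragraph{The eluder dimension} Suppose that, for some $\epsilon'>0$, each of $z_1,\dots,z_{16D}$ is $\epsilon'$-independent of its predecessors. These points are necessarily distinct. View a witness for $z_i$ as an edge $e_i$ on the index set, and let $Z=\{z_1,\dots,z_{8D}\}$.

The absolute difference of two functions in $\cF$ takes values in $\{0,2a,b-2a,b,b+2a\}$. It is therefore at most $2b$, and it is at least $2a$ whenever it is nonzero. It is nonzero wherever the two patterns differ. Hence $\epsilon'<2b$, and for $i>8D$ the patterns joined by $e_i$ differ on at most $\epsilon'^2/(4a^2)\le D$ points of $Z$. To contradict (P1), it remains to find a forest with $4D$ edges among $e_{8D+1},\dots,e_{16D}$.
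\begin{itemize}[leftmargin=*]
\item If $\epsilon'<2a$, the two functions of $e_i$ agree on $z_1,\dots,z_{i-1}$ and differ at $z_i$. Suppose that some of the edges form a cycle, counting a repeated edge as a cycle, and let $e_i$ have the smallest index in it. The value at $z_i$ is preserved along all other edges of the cycle but changes along $e_i$, which is impossible. So all $8D$ edges form a forest.
\item If $\epsilon'\ge2a$, the difference at $z_i$ exceeds $2a$, so $z_i$ is the spike of an endpoint of $e_i$. The edges thus touch at least $8D$ distinct vertices. Each connected component of the graph that they form has at least two vertices, so a spanning forest has at least $4D$ edges.
\end{itemize}
Both cases contradict (P1). Hence $\dim_E(\cF,\epsilon)<16D\le d$ for every $\epsilon>0$.

\paragraph{The regret} Fix an algorithm, and let $\phi_t$ be the fraction of rounds with $x_k\ne t$. Write $\EE_{t,s}$ for expectation under $f_{t,s}$, for any $s$ in the cube. Under $f_{t,s}$, every action other than $t$ has gap at least $b-2a\ge b/2$. Thus $\Reg(K)\ge bK\phi_t/2$.

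First fix $s$, and let $\EE_{\emptyset,s}$ refer to the mean rewards $1/2+as$, which have no spike. By \eqref{eq:kl} and Pinsker's inequality,
\[
\EE_{t,s}[1-\phi_t]\le\EE_{\emptyset,s}[1-\phi_t]+\sqrt{Kb^2\,\EE_{\emptyset,s}[1-\phi_t]/4}.
\]
We average over $t$, using $\sum_t(1-\phi_t)=1$, Jensen's inequality and $Kb^2=A/4$. This gives
\begin{equation}\label{eq:cube}
\frac1A\sum_{t=1}^A\EE_{t,s}[\phi_t]\ge1-\frac1A-\frac14\ge\frac12\qquad\text{for every }s\in\{\pm1\}^A.
\end{equation}

Next fix $t$. We compare the $n$ patterns attached to $t$ with a uniform pattern $s$. Let $\EE_{t,0}$ refer to the mean rewards $f_{t,0}(x)=1/2+b\ind\{x=t\}$. The likelihood ratio of the history under $f_{t,s}$ against $f_{t,0}$ is
\[
\ell_s=\exp\Big(a\sum_{k=1}^Ks(x_k)\big(R_k-f_{t,0}(x_k)\big)-\frac{Ka^2}2\Big).
\]
Under $f_{t,0}$, each term of the sum is standard Gaussian given the past, so $\EE_{t,0}[\ell_s^2]=e^{Ka^2}=e^h$. For every fixed history, $\log\ell_s$ is affine in $s$. Hence (P2) applies to each set $\{s:\ell_s>u\}$, no matter how the algorithm chose its actions. Let $\Lambda=8e^h$. Integrating (P2) over $u\in(0,\Lambda)$ gives, for every history,
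\[
\frac1n\sum_{j=1}^n\min\{\ell_{s_{t,j}},\Lambda\}\ge\EE_s\min\{\ell_s,\Lambda\}-\gamma\Lambda\ge\EE_s\Big[\ell_s-\frac{\ell_s^2}\Lambda\Big]-\frac18.
\]
Multiplying by $\phi_t\in[0,1]$ and applying $\EE_{t,0}$ yields
\[
\frac1n\sum_{j=1}^n\EE_{t,s_{t,j}}[\phi_t]\ge\EE_s\EE_{t,s}[\phi_t]-\frac{e^h}\Lambda-\frac18=\EE_s\EE_{t,s}[\phi_t]-\frac14.
\]
We average over $t$ and use \eqref{eq:cube}. Some index $(t,j)$ then has $\EE_{t,s_{t,j}}[\phi_t]\ge1/4$. For the corresponding function,
\[
\EE[\Reg(K)]\ge\frac{bK}8=\frac{\sqrt{hDK}}8\ge\frac1{80}\sqrt{dK\log M}.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:everyclass}}\label{app:everyclass}

Put $\gamma=32\epsilon$. Since $N_0>0$, we have $m\ge1$, and hence $\gamma<1/2$. Take a sequence $z_1,\dots,z_m$ that attains $\dim_E(\cF,2\gamma)$. The difference $u_i$ of a witness for $z_i$ belongs to $\cF-\cF=2\cG$ and satisfies $u_i(z_i)>2\gamma$. As $\cG$ is convex and contains $0$, the function $h_i:=\gamma u_i/u_i(z_i)$ belongs to $\cG$. It satisfies
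\begin{equation}\label{eq:witness}
h_i(z_i)=\gamma,\qquad\sum_{j<i}h_i(z_j)^2\le\gamma^2.
\end{equation}
The last point $z_m$ will serve as a default action. We first modify the witnesses so that playing it gives no information.

\paragraph{Witnesses that vanish at $z_m$} Place $i\in[m]$ in group $0$ if $|h_i(z_m)|\le\gamma$, and in group $q\ge1$ if $2^{q-1}\gamma<|h_i(z_m)|\le2^q\gamma$. Since $|h_i|\le1/2$, at most $1+\log_2(1/\gamma)\le\log_2(1/\epsilon)$ groups are nonempty. Call the largest index of a group its \emph{leader}, and let $\pi(i)$ be the leader of the group of $i$. The leader of group $0$ is $m$. Define
\[
v_i:=h_i-\frac{h_i(z_m)}{h_{\pi(i)}(z_m)}\,h_{\pi(i)}.
\]
The coefficient has absolute value at most $2$. Therefore $v_i\in3\cG$ and $v_i(z_m)=0$.

For each leader $\pi$, discard $\pi$ itself and every $i<\pi$ with $|h_\pi(z_i)|>\gamma/4$. By \eqref{eq:witness}, this discards at most $16$ indices per leader. The set $J$ of remaining indices thus has $|J|\ge m-16\log_2(1/\epsilon)>0$. Every $i\in J$ has $i<\pi(i)$ and $|h_{\pi(i)}(z_i)|\le\gamma/4$. Together with \eqref{eq:witness}, this gives
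\[
|h_m(z_i)|\le\frac\gamma4,\qquad\frac\gamma2\le v_i(z_i)\le\frac{3\gamma}2,\qquad\sum_{j\le i}v_i(z_j)^2\le(3\gamma)^2+\Big(\frac{3\gamma}2\Big)^2\le12\gamma^2.
\]
For $j\in J$, let $q_j:=\sum_{i\in J,\,i\ge j}v_i(z_j)^2$. Then $\sum_{j\in J}q_j\le12\gamma^2|J|$. Hence the set $J':=\{j\in J:q_j\le24\gamma^2\}$ has $|J'|\ge|J|/2$.

\paragraph{The instances} Let $f_0:=1/2+h_m/16$, and let $f_i:=f_0+v_i/4$ for $i\in J'$. These functions lie in $\cF$, because $1/16+3/4\le1$. They all agree at $z_m$. For $i\in J'$,
\[
f_0(z_m)-f_0(z_i)\ge\frac\gamma{16}-\frac\gamma{64}>\epsilon,\qquad f_i(z_i)-f_i(z_m)\ge\frac\gamma8-\frac\gamma{64}-\frac\gamma{16}>\epsilon.
\]
Let $N=\lceil N_0\rceil-1$. For each $i\in J'$ in increasing order, offer $\{z_i,z_m\}$ for a block of $2N+1$ rounds. These blocks fit into $K$ rounds. Offer $\{z_m\}$ in the remaining rounds. We call a play of any action other than $z_m$ a \emph{probe}.

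\paragraph{Change of measure} Suppose that some algorithm has $\PP_f(N_K(\epsilon)>N)\le\delta$ for all $f\in\cF$. Let $E_i$ be the event that at least $N+1$ probes are made by the end of block $i$. Under $f_0$ every probe has gap above $\epsilon$, so $\PP_{f_0}(E_i)\le\delta$. On $E_i^c$, the action $z_m$ is played at least $N+1$ times in block $i$, so $\PP_{f_i}(E_i^c)\le\delta$.

Stop the interaction at the end of block $i$, or just before probe number $N+1$, whichever comes first. This is a stopping time, because the action sets are fixed and the seed is part of the history. The stopped history determines $E_i$. Let $n_j$ be the number of times that $z_j$ occurs among the first $N$ probes of the whole run. By \eqref{eq:kl} and the Bretagnolle--Huber inequality,
\[
\log\frac1{4\delta}\le\frac1{32}\sum_{j\in J',\,j\le i}\EE_{f_0}[n_j]\,v_i(z_j)^2.
\]
Summing over $i\in J'$ and using $\sum_jn_j\le N$, we get
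\[
|J'|\log\frac1{4\delta}\le\frac1{32}\sum_{j\in J'}\EE_{f_0}[n_j]\,q_j\le\frac34\gamma^2N=768\,\epsilon^2N.
\]
This implies $N\ge N_0$, a contradiction. So every algorithm has $\PP_f(N_K(\epsilon)>N)>\delta$ for some $f\in\cF$. Since $N_K(\epsilon)$ is an integer, $N_K(\epsilon)>N$ is equivalent to $N_K(\epsilon)\ge N_0$.\qed

\section{Proof of Lemmas in Section~\ref{sec:overview}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:size}}

We use the bucketing argument of \citet{russo2013}. Prepare $Q=\lfloor\beta_l/\epsilon_l^2\rfloor+1$ empty sequences, and distribute the actions of $\cC^l$ among them in order of arrival. When $k$ joins $\cC^l$, we have $w^l(x_k)>\epsilon_l$. So some $f,g\in\cF$ satisfy $f(x_k)-g(x_k)>\epsilon_l$, while their squared differences on the earlier actions of the level sum to at most $\beta_l$. On at least one of the sequences, this sum is at most $\beta_l/Q<\epsilon_l^2$. We append $x_k$ to that sequence. Every element of a sequence is then $\epsilon_l$-independent of its predecessors, so each sequence has length at most $d_l$. Since $\beta_l\ge\epsilon_l^2$, we obtain $|\cC^l|\le Qd_l\le U_l$.\qed

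\subsection{Proof of Lemma~\ref{lem:separation}}

Take $u^-\in S_i^-$ and $u^+\in S_j^+$, arising from $h^-\in H_i$ and $h^+\in H_j$. By \eqref{eq:cover}, there are $f^-,f^+\in\cF$ with $\|f^\pm(\zb)-h^\pm\|_\infty\le\zeta_l$. Therefore
\[
f^+(x)-f^-(x)\ge r_l/3-2\zeta_l=2\epsilon_l-2\zeta_l>\epsilon_l.
\]
The call is made only if $w^l(x)\le\epsilon_l$. It follows that $\sum_{t\in\cC^l}(f^+(x_t)-f^-(x_t))^2>\beta_l$, and in particular $n\ge1$. By the triangle inequality and Lemma~\ref{lem:size},
\[
\|u^+-u^-\|_2\ge\sqrt{\beta_l}-2\zeta_l\sqrt{U_l}=\Big(1-\frac{\sqrt2}3\Big)\sqrt{\beta_l}\ge\frac{\sqrt{\beta_l}}2.
\]
Let $\bar u$ be the point of least norm in the closure of the convex set $S_j^+-S_i^-$, and put $v_{ij}=\bar u/\|\bar u\|_2$. The optimality condition for $\bar u$ gives $\la v_{ij},u^+-u^-\ra\ge\|\bar u\|_2\ge\sqrt{\beta_l}/2$ for all $u^-\in S_i^-$ and $u^+\in S_j^+$. Then \eqref{eq:separate} holds when $b_{ij}$ is the midpoint of $\sup_{S_i^-}\la v_{ij},\cdot\ra$ and $\inf_{S_j^+}\la v_{ij},\cdot\ra$.\qed

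\subsection{Proof of Lemma~\ref{lem:test}}

Fix $k$ and $l$. We first show, following the idea of \citet{auer2002}, that level $l$ behaves as a fixed design. Let the \emph{record} $W$ list the following for each round $t\le k$:
\begin{itemize}[leftmargin=*]
\item the number $\min\{l_t,l+1\}$;
\item the sets $\cA_t^j$ and the intervals $I_t^j(x)$, $x\in\cA_t^j$, for all $j\le\min\{l_t,l\}$;
\item the action $x_t$, if $l_t\le l$.
\end{itemize}
The record takes finitely many values. For a value $\omega$, let $T_<(\omega)$ and $T_=(\omega)$ be the sets of rounds $t<k$ that it assigns to levels below $l$ and to level $l$, respectively.

Suppose that a noise sequence $\eta$ produces the record $\omega$, and that $\eta'_t=\eta_t$ for all $t\in T_<(\omega)$. We claim that $\eta'$ also produces $\omega$. Assume by induction that the two records agree before round $t$. At the start of that round, the two runs have the same sets $\cC^1,\dots,\cC^l$, with the same actions and stored intervals. They also have the same rewards in $\cC^1,\dots,\cC^{l-1}$, and they receive the same set $\cA_t$. The entry for round $t$ is computed from these data alone, since it involves only widths at levels up to $l$ and calls to \textsc{Shrink} at levels up to $l-1$. This proves the claim.

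The event $\{W=\omega\}$ thus depends only on $(\eta_t)_{t\in T_<(\omega)}$, and it is independent of $(\eta_t)_{t\in T_=(\omega)}$. Condition on $W=\omega$. This determines whether round $k$ calls \textsc{Shrink} at level $l$. If it does, $\omega$ also determines $\cA_k^l$ and, for each $x\in\cA_k^l$, the objects $\zb$, $B$, $a$, $H_j$ and $\varphi_{ij}$. Moreover $y=u^*+\xi$, where $u^*=(f^*(x_{k_1}),\dots,f^*(x_{k_n}))$ is fixed and $\xi$ has independent $1$-sub-Gaussian coordinates. Every fixed unit vector $v$ therefore satisfies
\begin{equation}\label{eq:tail}
\PP\big(\la v,\xi\ra\ge\sqrt{\beta_l}/4\ \big|\ W=\omega\big)\le e^{-\beta_l/32}=\frac{\delta_l}{AM_l}.
\end{equation}

Fix $x\in\cA_k^l$ with $f^*(\zb)\in B$ and $f^*(x)\in[a,a+r_l]$. By \eqref{eq:cover}, $f^*(\zb)\in H_q$ for some $q$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $f^*(x)$ lies in the middle third of the interval, both possible outputs contain it.
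\item If $f^*(x)<a+r_l/3$, then $u^*\in S_q^-$. An error requires $\varphi_{qj}(y)\ge0$ for some $j$. By \eqref{eq:separate}, this forces $\la v_{qj},\xi\ra\ge\sqrt{\beta_l}/4$.
\item If $f^*(x)>a+2r_l/3$, then $u^*\in S_q^+$. An error requires $\varphi_{iq}(y)<0$ for some $i$. By \eqref{eq:separate}, this forces $\la-v_{iq},\xi\ra\ge\sqrt{\beta_l}/4$.
\end{itemize}
By \eqref{eq:tail} and a union bound over $M_l$ indices, the error probability for $x$ is at most $\delta_l/A$. Summing over $x\in\cA_k^l$ and averaging over $\omega$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The case $l=1$ is trivial, so let $l\ge2$. Let $x^*$ be an optimal action in $\cA_k$. If $x^*\in\cA_k^j$ for some $j<l$, then every $x'\in\cA_k^j$ satisfies
\[
\max I_k^{j+1}(x^*)\ge f^*(x^*)\ge f^*(x')\ge\min I_k^{j+1}(x').
\]
By induction, $x^*\in\cA_k^l$. We also have $x_k\in\cA_k^{l_k}\subseteq\cA_k^l$. The intervals at level $l$ have length $r_l$ and contain the true values, so
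\[
f^*(x_k)\ge\max I_k^l(x_k)-r_l\ge\min I_k^l(x^*)-r_l\ge f^*(x^*)-2r_l,
\]
where the middle inequality holds because $x_k$ was not eliminated.\qed

\section{Proof of Proposition~\ref{prop:examples} and the Corollaries}\label{app:corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (a), take the cubes $f_j(\zb)+[-\zeta,\zeta]^{n+1}$, where the $f_j$ are the centers of a cover. For (b), restrict each convex piece to $\zb$.

For (c), let $H_1$ be the convex hull of $\cF(\zb)\cap B$. A point of $H_1$ has the form $\sum_j\lambda_j(\sigma\circ g_j)(\zb)$, with convex weights $\lambda_j$ and $(\sigma\circ g_j)(\zb)\in B$. Put $\bar g=\sum_j\lambda_jg_j\in\cG$. At each coordinate $z_i$, the numbers $g_j(z_i)$ lie in an interval of length $r/\inf\sigma'$. Their variance under the weights $\lambda$ is thus at most $r^2/(2\inf\sigma')^2$. Taylor's theorem at $\bar g(z_i)$ gives
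\[
\Big|\sum_j\lambda_j\sigma(g_j(z_i))-\sigma(\bar g(z_i))\Big|\le\frac{\kappa r^2}8\le\zeta.
\]
Hence $H_1$ satisfies \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Replace each reward $R$ by $(1+R)/2$. This halves the regret and gives a convex class with values in $[0,1]$. Its differences have the form $\la u,\cdot\ra$ with $\|u\|_2\le1$.

We recall the bound of \citet{russo2013} on the eluder dimension. Let $z_1,\dots,z_m$ be an independent sequence at scale $\epsilon'\ge\epsilon$, and put $V_i=\epsilon'^2I+\sum_{j<i}z_jz_j^\top$. A witness $u$ for $z_i$ has $u^\top V_iu\le2\epsilon'^2$ and $\la u,z_i\ra>\epsilon'$, so $z_i^\top V_i^{-1}z_i>1/2$. Comparing the determinant and the trace of $V_{m+1}$ gives $(3/2)^m\le(1+m/(p\epsilon^2))^p$. Hence $d_E(\epsilon)\le cp\log(2/\epsilon)$ for $\epsilon\le1$.

Now take $\epsilon=\sqrt{p\log_2A\,\log_2(K/p)/K}$, which is at least $\sqrt{p/K}$. Then $d_E(\epsilon)\le cp\log(K/p)$, and Theorem~\ref{thm:regret} with $M=1$ gives the result.
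\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:link}]
Let $\epsilon=\sqrt{d\log(AK/\delta)/K}\ge\sqrt{d/K}$. We have $\Reg(K)=\int_0^1N_K(u)\,du$, and level $l$ enters the bound of Theorem~\ref{thm:mistakes} only for $u<12\epsilon_l$. So with probability at least $1-\delta$,
\[
\Reg(K)\le\epsilon K+c\sum_{l:\ \epsilon_l>\epsilon/12}\frac{d_l\big(\log(AK/\delta)+\log M_l\big)}{\epsilon_l}.
\]
Every level in this sum has $d_l\le d$ and $\zeta_l\ge K^{-1/2}/72$. By a geometric sum, the terms containing $\log(AK/\delta)$ contribute at most $cd\log(AK/\delta)/\epsilon=c\epsilon K$. By Proposition~\ref{prop:examples}(c), $M_l=1$ whenever $27\kappa\sqrt d\,\epsilon_l\le1$. The other levels have $\sum_l1/\epsilon_l\le81\kappa\sqrt d$, and they satisfy $M_l\le\cN(K^{-1/2}/72)$ by Proposition~\ref{prop:examples}(a). Adding these contributions proves the claim.
\end{proof}

\end{document}
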